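# Finite-Sample Confidence Bands for an Arbitrary Distribution Function under Unknown Symmetric Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent variable is measured twice, with independent classical errors that share an unknown symmetric law. Adusumilli, Otsu and Whang showed that a bootstrap band for the latent distribution function is asymptotically valid on a compact interval, provided that the latent law is smoother than the error law and the bandwidth undersmooths. We construct a band that is valid on the whole line, at every sample size, for every latent law and every symmetric error law. Suppose that the data have a finite mean, the error characteristic function is of exact order $(1+|\omega|)^{-\beta}$ with $\beta>1$, and the latent one is $O(|\omega|^{-\gamma})$. Then, without knowledge of $\beta$ or $\gamma$, the width is $O_p((\log n/n)^{r})$ with
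$$r=\min\Big\{\frac{\gamma}{4\beta},\ \frac{4\beta}{16\beta^2-4\beta+3}\Big\}.$$
For $\gamma\ge1$ this exponent is minimax among bands that are valid over the whole model. For normal errors, and a latent density with a finite mean and a polynomial lower bound, the width has the best possible constant at each continuity point.

## 1. Introduction

We study confidence bands for the cumulative distribution function (cdf) $F$ of a variable $X^*$ that is observed only through $X_j=X^*+\epsilon_j$, $j=1,2$. Hall and Lahiri (2008) and Dattner, Goldenshluger and Juditsky (2011) estimated a smooth $F$ under a known error law. Dattner, Reiß and Trabs (2016) estimated its quantiles using an auxiliary sample of errors. Mynbaev, Martins-Filho and Brown (2026) removed smoothness from the theory of pointwise estimation, again for a known error law. Bands for the latent density are due to Bissantz, Dümbgen, Holzmann and Munk (2007) and Lounici and Nickl (2011) for known errors, to Kato and Sasaki (2018) for estimated errors, and to Kato, Sasaki and Ura (2021) for repeated measurements without symmetry. These bands control their bias through smoothness of the latent density.

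The closest work is Adusumilli, Otsu and Whang, hereafter AOW. It was published as Adusumilli, Kurisu, Otsu and Whang (2020), and we use the numbering of the working paper. For unknown symmetric errors, their Theorem 1 gives a bootstrap band for $F$ on a compact interval with coverage at least $1-\alpha-o(1)$. It needs bounded densities, a nonvanishing error characteristic function with a prescribed type of decay, and an undersmoothing bandwidth. It also needs the latent law to be smoother than the error law. This means $\gamma>\beta+1$ for ordinary smooth errors, and it excludes an ordinary smooth latent law with normal errors.

We make three contributions. First, we show that none of these conditions is needed for a valid band. Our band covers $F$ on $\mathbb R$ with probability at least $1-\alpha$, for all $n$, all $F$ and all symmetric errors. It requires no choice of bandwidth. It shrinks uniformly whenever $F$ is continuous and the error characteristic function vanishes on no interval.

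Second, we bound the width for ordinary smooth and super smooth errors, assuming a finite mean but nothing about relative smoothness. If the latent smoothness is supplied, as it must be to choose AOW's bandwidth, the width is of smaller order than the rate in their theorem.

Third, we prove lower bounds. For ordinary smooth errors with $\beta>1$ and $\gamma\ge1$, they identify the minimax exponent of the width. For normal errors and latent densities with a finite mean and a polynomial lower bound, they identify its exact constant.

The band is obtained by test inversion, as in Kato, Sasaki and Ura (2021) and, for a known mixing kernel, Ignatiadis and Wager (2022). Coverage is then easy, and the work lies in finding tests that give the optimal width. We use medians of group statistics (Nemirovsky and Yudin, 1983) and the one-sided band-limited approximations of Beurling and Selberg (Vaaler, 1985). Bounding a cdf in this way from a segment of its characteristic function goes back at least to Prawitz (1972). The main lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with random signs (Ingster and Suslina, 2003).

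Section 2 presents the band and the main theorem, Section 3 the lower bounds, and Section 4 some applications. The proofs are in Appendices A to C.

## 2. Main result

### 2.1. Setup and construction

**Assumption C.** The pairs $(X_{i1},X_{i2})$, $i\le n$, are i.i.d. copies of $(X^*+\epsilon_1,X^*+\epsilon_2)$. The variables $X^*,\epsilon_1,\epsilon_2$ are independent, $X^*\sim F$, and $\epsilon_1,\epsilon_2$ have a common law $G$ that is symmetric about zero.

Let $\mathcal M$ be the set of all such $\theta=(F,G)$. Write $a$ and $\phi$ for the characteristic functions of $F$ and $G$. Then $\phi$ is real and even, and a pair has characteristic function
$$\psi(s,u)=a(s+u)\phi(s)\phi(u).$$

**Envelopes.** Let $K(y)=\{\sin(y/2)/(y/2)\}^2=\int_{-1}^1(1-|u|)e^{\mathrm iuy}du$, so that $\int K=2\pi$. By Vaaler (1985, Lemma 5), after rescaling, there is a real entire function $H$ of exponential type one with $|H-\operatorname{sgn}|\le K$ on $\mathbb R$. For $|t|\le n$ and $\Omega\ge1$, put
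$$S^\pm_{t,\Omega}(x)=\tfrac12(H\pm K)(\Omega(x+2n))+\tfrac12(H\pm K)(\Omega(t-x)).$$
Then $S^-_{t,\Omega}\le \mathbb I_{[-2n,t]}\le S^+_{t,\Omega}$, at the endpoints by continuity. Each envelope is within $4\pi/\Omega$ of the indicator in $L_1$. By the Paley–Wiener theorem, each has the form $\int_{-\Omega}^{\Omega}c(\omega)e^{\mathrm i\omega x}d\omega$, where
$$c(-\omega)=\overline{c(\omega)},\qquad |c(\omega)|\le3\min\{n,|\omega|^{-1}\}.\tag{1}$$
We set $c=0$ outside $[-\Omega,\Omega]$. Let $\mathcal C_\Omega$ collect these functions $c$ for both signs and all $t\in n^{-1}\mathbb Z\cap[-n,n]$.

**Features.** From the first $n_0=\lceil n/2\rceil$ pairs, compute a version of the estimator of Delaigle, Hall and Meister (2008):
$$\hat\phi(\omega)=\max\Big\{\frac1{n_0}\sum_{i\le n_0}\cos\{\omega(X_{i1}-X_{i2})\},\ \frac1n\Big\}^{1/2}.$$
Let $c$ range over $\mathcal C_\Omega$ for integers $1\le\Omega\le\sqrt n$. Let $W,T$ range over the powers of two with $1\le W\le T\le\sqrt n$. Partition $[T,2T)$ into intervals $I$ of length $W$, and let $I(s)$ be the one that contains $s$. The scalar features of $x=(x_1,x_2)$ are

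- (a) $\mathbb I\{|x_1|>n\}$, and $e^{\mathrm isx_1+\mathrm iux_2}$ for $s,u\in n^{-2}\mathbb Z\cap[-n,n]$;
- (b) $\int_T^{2T}c(\omega)\hat\phi(\omega)^{-1}e^{\mathrm i\omega x_1}d\omega$;
- (c) $\int_Ie^{\mathrm is(x_1-x_2)}ds$.

The vector features, with values in $L_2[T,2T)$, are

- (d) $s\mapsto e^{\mathrm isx_1}$;
- (e) $s\mapsto e^{\mathrm isx_1}\int_{I(s)}c(\omega)\hat\phi(\omega-s)^{-1}e^{\mathrm i(\omega-s)x_2}d\omega$.

The real and imaginary parts of a scalar feature are counted separately. The length $N$ of this list is nonrandom and is bounded by a polynomial in $n$.

**Inversion.** Fix $\alpha\in(0,1)$. Let $k$ be the least odd integer with $k\ge8\log(nN/\alpha)$, and let $m=\lfloor n/(4k)\rfloor$. From the remaining pairs form $k$ disjoint groups, each with two halves of size $m$. Every feature defines a group statistic $V$. For a scalar feature, $V$ is its average over the first half. For a vector feature $\Phi$, it is $V=\operatorname{Re}\langle\bar\Phi_1,\bar\Phi_2\rangle$, where $\bar\Phi_1,\bar\Phi_2$ are the averages over the two halves.

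A candidate $\tilde\theta\in\mathcal M$ is *accepted* if, for every feature,
$$|\operatorname{median}(V_1,\dots,V_k)-E_{\tilde\theta}V|\le2\operatorname{sd}_{\tilde\theta}V.\tag{2}$$
The moments are computed with $\hat\phi$ held fixed. If $m=0$, all candidates are accepted.

Let $\mathcal F$ be a class of cdfs known to contain $F$. By default it is the class of all cdfs. Define $L(t)$ and $U(t)$ as the infimum and supremum of $\tilde F(t)$ over accepted $(\tilde F,\tilde G)$ with $\tilde F\in\mathcal F$, and set both to zero if there is no such pair. The width is $w_n(t)=U(t)-L(t)$.

### 2.2. Coverage and width

Let $\mathcal F_\gamma(B)$ be the class of cdfs with $|a(\omega)|\le B(1+|\omega|)^{-\gamma}$ for all $\omega$, where $\gamma>0$. The next two assumptions serve only to evaluate the width.

**Assumption OS.** For some $\beta>1$, $\gamma>0$ and $A\ge1$, we have $E|X_1|\le A$, $F\in\mathcal F_\gamma(A)$, and $A^{-1}\le(1+|\omega|)^\beta\phi(\omega)\le A$ for all $\omega$.

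**Assumption SS.** $E|X_1|<\infty$, $\phi$ has no zeros, and $\limsup_{\omega\to\infty}\omega^{-\lambda}\log\{1/\phi(\omega)\}\le1/\mu$ for some $\lambda,\mu>0$.

Let $\mathcal O=\mathcal O(\beta,\gamma,A)$ be the set of $\theta$ that satisfy Assumption OS. Put
$$\rho=\frac{4\beta}{16\beta^2-4\beta+3},\qquad r_0=\min\Big\{\frac\gamma{4\beta},\rho\Big\},\qquad r_1=\min\Big\{\frac\gamma{4\beta},\frac{\gamma}{2\beta+2\gamma-1}\Big\},$$
and $\Omega_n=2\{(\mu/4)\log n\}^{1/\lambda}$.

**Theorem 1.** *Suppose that Assumption C holds and $F\in\mathcal F$.*

*(i) For every $n$,*
$$P\{L(t)\le F(t)\le U(t)\text{ for all }t\in\mathbb R\}\ge1-\alpha/n\ge1-\alpha.$$

*(ii) If $F$ is continuous and $\{\phi\neq0\}$ is dense, then $\sup_tw_n(t)\to0$ in probability.*

*(iii) Under Assumption OS, with probability tending to one uniformly over $\mathcal O$,*
$$\sup_tw_n(t)\le C(\log n/n)^{r_0}.$$
*If $\mathcal F=\mathcal F_\gamma(B)$ with $B\ge A$, then also $\sup_tw_n(t)\le CB(\log n/n)^{r_1}$. The constant $C$ depends only on $\alpha,\beta,\gamma,A$.*

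*(iv) Under Assumption SS, for any $\eta>0$, each of the following holds with probability tending to one:*

- *$w_n(t)\le\{2\pi f(t)+\eta\}/\Omega_n$, if $F$ has a density $f$ that is continuous at the given point $t$;*
- *$\sup_tw_n(t)\le(2\pi\|f\|_\infty+\eta)/\Omega_n$, if $F$ has a bounded density $f$;*
- *$\sup_tw_n(t)\le CB(\log n)^{-\gamma/\lambda}$, if $\mathcal F=\mathcal F_\gamma(B)$.*

*In (iii) and (iv), $B$ may depend on $n$.*

**Remark 1.** Take $(L+U)/2$ as the estimator and $\sup_tw_n(t)/2$ as the critical value. Part (i) is then inequality (15) of AOW, with the supremum over $\mathbb R$, without the remainder, and without any of their regularity conditions. It allows atoms in $F$. Part (ii) covers uniform, Cauchy and lattice errors with bounded support.

**Remark 2.** AOW's conditions imply our Assumption OS or SS. In particular, their error density is bounded and has a positive characteristic function, which is therefore integrable (Feller, 1971, Section XV.3). Hence $\beta>1$ in their theorem as well.

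Under their conditions, the choice $\mathcal F=\mathcal F_\gamma(\log\log n)$ is valid for all large $n$. For ordinary smooth errors the width is then $n^{-\gamma/(2\beta+2\gamma-1)}$ up to logarithms. Their bandwidth condition makes their rate $n^{-1/2}h^{1/2-\beta}$ larger by a power of $n$. For super smooth errors, their rate $\varsigma(h)/\sqrt n$ exceeds our bound by a power of $\log n$.

**Remark 3.** The differences $X_1-X_2$ reveal $\phi^2$ pointwise up to frequencies near $n^{1/(4\beta)}$. Stopping there would give the exponent $1/(4\beta)$, whereas $\rho>1/(4\beta)$. For Laplace errors these are $1/8$ and $8/59$. The gain comes from higher frequencies, where an accepted $\tilde\phi$ may vanish or change sign. Feature (c) still bounds local averages of $\tilde\phi^2$ from below there. Feature (e) turns this into a bound on the latent law that does not involve the sign of $\tilde\phi$.

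**Remark 4.** The theorem concerns a new band, and does not extend the validity of AOW's bootstrap. The band is conservative, and it retains the assumption of symmetric errors. Its endpoints solve an infinite-dimensional optimization problem, whose numerical treatment we do not study.

## 3. Optimality of the width

Fix $\alpha<1/2$. A sequence of intervals $[L_n,U_n]$ for $F(t)$ is *honest over* $\mathcal M'\subset\mathcal M$ if
$$\liminf_n\inf_{\theta\in\mathcal M'}P_\theta\{L_n\le F(t)\le U_n\}\ge1-\alpha.$$
A band yields an interval at each point, so the following results apply to bands.

**Theorem 2.** *Let $\beta>1$ and $\gamma\ge1$, and let $A$ be large enough, depending on $\beta$ and $\gamma$. If intervals for $F(0)$ are honest over $\mathcal M$, then for every $\eta>0$,*
$$\liminf_n\sup_{\theta\in\mathcal O}P_\theta\{U_n-L_n\ge n^{-r_0-\eta}\}\ge1-2\alpha.$$
*If they are honest over $\{\theta\in\mathcal M:F\in\mathcal F_\gamma(A)\}$, the same holds with $r_1$ in place of $r_0$.*

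Thus both exponents in Theorem 1 (iii) are minimax for $\gamma\ge1$. In this sense a band that is valid over $\mathcal M$ can exploit unknown latent smoothness up to $\gamma=4\beta\rho\in(1,12/11]$, and no further.

**Theorem 3.** *Let $G=N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$. Let $F$ have a density $f$ that is continuous at $t$ and satisfies $\inf_x(1+|x|)^df(x)>0$ for some integer $d$. If intervals for $F(t)$ are honest over all latent laws with this $G$, then for every $\eta>0$,*
$$\liminf_nP_{(F,G)}\Big\{U_n-L_n\ge(1-\eta)\frac{2\pi\sigma_\epsilon f(t)}{\sqrt{2\log n}}\Big\}\ge1-2\alpha.$$

Normal errors have $\Omega_n=\sqrt{2\log n}/\sigma_\epsilon$. If also $E|X^*|<\infty$, Theorem 1 (iv) therefore attains this constant. At such an $F$, knowing the error law and asking for coverage at one point only would not shorten the interval to first order.

## 4. Applications

The four procedures in Section 4 of AOW have finite-sample counterparts under Assumption C alone. Each statement below follows at once from Theorem 1 (i).

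**Quantiles.** With probability at least $1-\alpha$, simultaneously for $u\in(0,1)$,
$$\inf\{t:U(t)\ge u\}\le F^{-1}(u)\le\inf\{t:L(t)\ge u\}.$$

**Goodness of fit.** Rejecting a model for $F$ when none of its members lies in the band gives a test of level $\alpha$.

**Stochastic dominance and homogeneity.** For two samples, possibly with different error laws, build bands $[L_j,U_j]$ with $\alpha/2$ in place of $\alpha$. Reject $F_1\le F_2$ if $L_1(t)>U_2(t)$ for some $t$. Reject $F_1=F_2$ if the bands are disjoint at some $t$. Both tests have level $\alpha$. They are consistent when both samples satisfy the conditions of Theorem 1 (ii).

## Appendix A. Proof of Theorem 1

**Notation.** Except in A.1, $n$ is large. Put
$$\delta=m^{-1/2}\asymp(\log n/n)^{1/2},\qquad\varrho=\delta+P(|X_1|>n).$$
Under Assumption OS or SS, $\varrho\lesssim\delta$. Tildes mark the objects that belong to an accepted candidate $\tilde\theta$ with $\tilde F\in\mathcal F$. The laws of one pair under $\theta$ and $\tilde\theta$ are $P$ and $Q$. Constants never depend on $\tilde\theta$, $c$ or $B$. Define
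$$\Gamma_\Omega(t)=\int K(\Omega(x-t))\,dF(x),\qquad\Delta_\Omega=\sup_{\tilde\theta,\ c\in\mathcal C_\Omega}\Big|\int c\,(\tilde a-a)\Big|,$$
and $D(T)=|\int_T^{2T}c\,(\tilde a-a)|$. Sums over $T$ run over powers of two. The integral formula for $K$ gives
$$\Gamma_\Omega(t)\le\Omega^{-1}\int_{-\Omega}^\Omega|a|.\tag{3}$$

### A.1. Proof of (i)

Condition on $\hat\phi$. All features are bounded. By Chebyshev's inequality, each event $|V_j-E_\theta V|>2\operatorname{sd}_\theta V$ has probability at most $1/4$. If (2) fails at $\theta$, more than half of these $k$ independent events occur. By Hoeffding's inequality this has probability at most $e^{-k/8}\le\alpha/(nN)$. A union bound shows that $\theta$ is accepted with probability at least $1-\alpha/n$. On this event $L\le F\le U$.

From now on we work on this event.

### A.2. Proof of (ii)

Take any sequence of samples on which $\theta$ is accepted, and any accepted $\tilde\theta_n$. Since $\varrho\to0$, Lemma 2 gives $\tilde a_n(\omega)\to a(\omega)$ whenever $\phi(\omega/2)\ne0$. This set contains a neighborhood of zero, so $(\tilde F_n)$ is tight. The set is also dense, so every weak limit equals $F$. As $F$ is continuous, $\|\tilde F_n-F\|_\infty\to0$. The sequences were arbitrary, which proves the claim.

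### A.3. Proof of (iii)

We also restrict to the event of Lemma 4, which defines $T_0\asymp\delta^{-1/(2\beta)}$. By (1) and Lemma 2,
$$\Big|\int c\,(\tilde a-a)\Big|\lesssim\delta\log n+\sum_{1\le T\le\Omega}D(T).\tag{4}$$

For the first bound, let $T_*=\delta^{-2\rho}$ and $\Omega=\lfloor T_*\rfloor$. Note that $\rho<1/3$, so $\Omega\le\sqrt n$ and $\delta\log n\lesssim T_*^{-1}$. Lemma 5 gives
$$\sum_{T\le T_0}D(T)\lesssim\sum_{T\le T_0}\big(\delta T^{\beta-1/2}+\delta T^{2\beta-\gamma}+\delta^2T^{3\beta-1/4}\big)\lesssim\delta\log n+T_0^{-\gamma}+T_0^{-\beta-1/4}.$$
With $y=1/(4\beta)$ we have $4\beta\rho=(1-y+3y^2)^{-1}\in(1,12/11]$. Since $T_*\asymp T_0^{4\beta\rho}$, it follows that $T_0^{-\beta-1/4}\lesssim T_*^{-1}$. Adding Lemma 6, we obtain
$$\Delta_\Omega\lesssim T_0^{-\gamma}+T_*^{-1}\asymp\delta^{2r_0}.$$
By (3), $\Gamma_\Omega\lesssim T_*^{-1}$ if $\gamma>1$, and $\Gamma_\Omega\lesssim T_*^{-\gamma}\log n\lesssim T_0^{-\gamma}$ if $\gamma\le1$. Lemma 3 gives the first bound.

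For the second bound, let $\Omega=\lfloor\sqrt n\rfloor$ and $T_1=\min\{T_0,\delta^{-2/(2\beta+2\gamma-1)}\}$. Now $|a|$ and $|\tilde a|$ are at most $B|\omega|^{-\gamma}$. Lemma 5 gives $D(T)\lesssim\delta T^{\beta-1/2}+B\delta T^{2\beta-\gamma}$ for $T\le T_1$. For $T>T_1$, (1) gives $D(T)\lesssim BT^{-\gamma}$. By (4),
$$\Delta_\Omega\lesssim B(\delta\log n+T_1^{-\gamma})\lesssim B\delta^{2r_1}.$$
Finally, $\Gamma_\Omega\lesssim n^{-\min(\gamma,1)/2}\log n$ by (3), and $r_1<\min(\gamma,1)/2$. Lemma 3 applies again.

### A.4. Proof of (iv)

Fix $\varepsilon\in(0,1)$. Uniformly for $|\omega|\le(1-\varepsilon)\Omega_n$, Assumption SS gives
$$\phi(\omega/2)^2\ge n^{-(1-\varepsilon)^\lambda/2-o(1)}.$$
By Lemma 2, $|\tilde a-a|\le n^{-\kappa}$ on this range, for some $\kappa>0$. Take $\Omega=\lfloor(1-\varepsilon)\Omega_n\rfloor$. Then (1) and Lemma 3 give $w_n(t)\le\Gamma_\Omega(t)+o(1/\Omega_n)$ uniformly in $t$.

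Since $\int K=2\pi$ and $K(y)\le4/y^2$, we have $\Omega\Gamma_\Omega(t)\to2\pi f(t)$ at a continuity point of $f$. Also $\Omega\Gamma_\Omega\le2\pi\|f\|_\infty$. Choosing $\varepsilon$ small proves the first two claims.

For the third, take $\Omega=\lfloor\sqrt n\rfloor$ and split the integral in $\Delta_\Omega$ at $|\omega|=\Omega_n/2$. This gives $\Delta_\Omega\lesssim n^{-\kappa}\log n+B\Omega_n^{-\gamma}$. Now apply (3) and Lemma 3. ∎

## Appendix B. Lemmas

Throughout this appendix, both $\theta$ and $\tilde\theta$ are accepted. Every bound for $\tilde\theta$ therefore holds for $\theta$ too.

### B.1. Lemmas under Assumption C

**Lemma 1.** *For a scalar feature $g$,*
$$|Pg-Qg|\le4\delta\{(P|g|^2)^{1/2}+(Q|g|^2)^{1/2}\}.$$
*For a vector feature $\Phi$, suppose that $R\|\Phi\|^2\le\tau$ and $R|\langle\Phi,h\rangle|^2\le\Lambda\|h\|^2$ for all $h$ and $R\in\{P,Q\}$. Then*
$$\|Q\Phi\|\le\|P\Phi\|+6\delta(\Lambda\tau)^{1/4}.$$

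*Proof.* By (2), $|E_\theta V-E_{\tilde\theta}V|\le2\operatorname{sd}_\theta V+2\operatorname{sd}_{\tilde\theta}V$. Applying this to real and imaginary parts proves the first claim.

For the second we may assume $\Lambda\le\tau$. Put $b=\delta(\Lambda\tau)^{1/4}$ and $\zeta_j=\bar\Phi_j-R\Phi$. Under $R$,
$$V=\|R\Phi\|^2+\operatorname{Re}\langle\zeta_1+\zeta_2,R\Phi\rangle+\operatorname{Re}\langle\zeta_1,\zeta_2\rangle.$$
The $\zeta_j$ are independent and centered, with $E|\langle\zeta_j,h\rangle|^2\le\delta^2\Lambda\|h\|^2$ and $E\|\zeta_j\|^2\le\delta^2\tau$. Thus $EV=\|R\Phi\|^2$ and $\operatorname{sd}V\le2b\|R\Phi\|+b^2$. It follows that $(\|Q\Phi\|-2b)^2\le(\|P\Phi\|+2b)^2+4b^2$, which gives the claim. ∎

**Lemma 2.** *The law $\tilde F$ puts mass $O(\varrho)$ outside $[-n,n]$. For $|s|,|u|,|\omega|\le n$,*
$$|\tilde\psi-\psi|(s,u)\lesssim\varrho,\qquad\phi(\omega/2)^2\,|\tilde a-a|(\omega)\lesssim\varrho.$$

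*Proof.* Feature (a) gives $Q(|X_1|>n)\le8\varrho$. By symmetry of the error, $|X_1|\ge|X^*|$ with conditional probability at least $1/2$ given $X^*$. This proves the first claim.

On the grid in (a), $|\tilde\psi-\psi|\le8\delta$. Moving to a nearest grid point changes $\tilde\psi$ by at most $2/n+4Q(|X_1|>n)\lesssim\varrho$, and likewise $\psi$. This proves the second claim.

For the third we use the average and half-difference of the measurements, as in Kato and Sasaki (2018). With $s=\omega/2$,
$$\phi(s)^2(\tilde a-a)(\omega)=(\tilde\psi-\psi)(s,s)-\tilde a(\omega)(\tilde\psi-\psi)(s,-s).\qquad∎$$

**Lemma 3.** *For integers $1\le\Omega\le\sqrt n$ and all $t\in\mathbb R$,*
$$w_n(t)\le\Gamma_\Omega(t)+2\Delta_\Omega+C\varrho.$$

*Proof.* For $|t|>n$, use Lemma 2. Otherwise let $t_1\le t\le t_2$ be adjacent points of $n^{-1}\mathbb Z\cap[-n,n]$. By the envelope property and Lemma 2,
$$\int S^-_{t_1,\Omega}\,dF-\Delta_\Omega\le\tilde F(t)\le\int S^+_{t_2,\Omega}\,dF+\Delta_\Omega+C\varrho.$$
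The functions $H$ and $K$ have bounded derivatives, by Bernstein's inequality for bounded functions of exponential type. Replacing $t_1,t_2$ by $t$ therefore costs $O(\Omega/n)=O(\delta)$. Next,
$$\int(S^+_{t,\Omega}-S^-_{t,\Omega})\,dF=\Gamma_\Omega(t)+\Gamma_\Omega(-2n).$$
Finally, $\Gamma_\Omega(-2n)\le P(X^*<-n)+4/n^2\lesssim\varrho$. ∎

### B.2. Lemmas under Assumption OS

**Lemma 4.** *Let $T_0=\kappa\delta^{-1/(2\beta)}$ for a small constant $\kappa>0$. On an event whose probability tends to one uniformly over $\mathcal O$, for all $|\omega|\le2T_0$,*
$$\tilde\phi(\omega)\asymp\hat\phi(\omega)\asymp(1+|\omega|)^{-\beta},\qquad|\tilde\phi(\omega)/\hat\phi(\omega)-1|\lesssim\delta(1+|\omega|)^{2\beta}.$$

*Proof.* Apply Hoeffding's inequality to the average in $\hat\phi$ on $n^{-2}\mathbb Z\cap[-n,n]$. With probability $1-O(1/n)$, it is within $4(\log n/n)^{1/2}$ of $\phi^2$ on this grid. By Markov's inequality it is $n$-Lipschitz with probability at least $1-2A/n$, and $\phi^2$ is $2A$-Lipschitz. Hence $|\hat\phi^2-\phi^2|\lesssim\delta$ on $[-n,n]$. Lemma 2 at $(\omega,-\omega)$ gives $|\tilde\phi^2-\phi^2|\lesssim\delta$.

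For small $\kappa$, both errors are at most $\phi^2/2$ on $[-2T_0,2T_0]$. The function $\tilde\phi$ is real and continuous with $\tilde\phi(0)=1$, so it is positive on that interval. Taking square roots completes the proof. ∎

We need two variance bounds. If $Y$ has characteristic function $\varphi$ and $b$ is supported in a bounded set $S$, expanding the square gives
$$E\Big|\int b(v)e^{\mathrm iv\cdot Y}dv\Big|^2\le\|b\|_2^2\int_{S-S}|\varphi|.$$
By Lemma 2, $|\tilde\psi(s,u)|\le\phi(s)\phi(u)+C\delta$ on $[-n,n]^2$, and $\phi$ is integrable. Hence, for $Y\in\{X_1,X_2,X_1-X_2\}$ and $b$ supported in an interval of length $O(1/\delta)$,
$$Q\Big|\int b(v)e^{\mathrm ivY}dv\Big|^2\lesssim\|b\|_2^2.\tag{5}$$
Likewise, for $b$ supported in $[T,2T]\times[-W,W]$,
$$Q\Big|\iint b(s,u)e^{\mathrm isX_1+\mathrm iuX_2}ds\,du\Big|^2\lesssim(1+\delta TW)\|b\|_2^2.\tag{6}$$
The next two lemmas hold on the event of Lemma 4.

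**Lemma 5.** *For $T\le T_0$,*
$$D(T)\lesssim\delta T^{\beta-1/2}+\delta T^{2\beta-1}\int_T^{2T}(|a|+|\tilde a|),\qquad\int_T^{2T}|\tilde a|\lesssim T^{1-\gamma}+\delta T^{\beta+3/4}.$$

*Proof.* For feature (b), (5) gives $Q|g|^2\lesssim T^{2\beta-1}$. Hence $|Pg-Qg|\lesssim\delta T^{\beta-1/2}$. Also $Qg=\int_T^{2T}c\,\tilde a\tilde\phi/\hat\phi$. By Lemma 4 this differs from $\int_T^{2T}c\,\tilde a$ by $O(\delta T^{2\beta-1}\int_T^{2T}|\tilde a|)$. The same holds for $P$, which proves the first bound.

For feature (d), Lemma 1 applies with $\tau=T$ and $\Lambda\lesssim1$, by (5). Thus
$$\|\tilde a\tilde\phi\|_{L_2[T,2T)}\lesssim T^{1/2-\beta-\gamma}+\delta T^{1/4}.$$
Lemma 4 and the Cauchy–Schwarz inequality give the second bound. ∎

**Lemma 6.** *With $T_*=\delta^{-2\rho}$, we have $\sum_{T_0<T\le T_*}D(T)\lesssim T_0^{-\gamma}+T_*^{-1}$.*

*Proof.* Let $W$ be the least power of two with $W\ge\max\{1,C_1\delta^2T^{4\beta}\}$, for a large constant $C_1$. Since $T>T_0$, we have $W\asymp\delta^2T^{4\beta}$. As $1/\rho=4\beta-1+3/(4\beta)$, it follows that $W\lesssim W_*:=T_*^{1-3/(4\beta)}$. Direct computation gives
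$$\delta W_*^{2\beta}=T_*^{-1-3/(8\beta)},\quad\delta T_*^{\beta-1/4}W_*^{\beta-1/2}=T_*^{-1},\quad\delta T_*W_*=T_*^{5/2-2\beta-9/(8\beta)}\le1.\tag{7}$$
The first identity shows that $W\le T_0<T$ for large $n$.

For feature (c), $Qg=\int_I\tilde\phi^2$, and $Q|g|^2\lesssim W$ by (5). If $C_1$ is large enough, Lemma 1 yields, for every $I$,
$$\int_I\tilde\phi^2\ge\int_I\phi^2-C\delta\sqrt W\gtrsim WT^{-2\beta}.\tag{8}$$

Now let $\Phi$ be feature (e), and put $\vartheta_I=\int_Ic\,\tilde a$. For $s\in I$,
$$Q\Phi(s)=\tilde\phi(s)\int_Ic(\omega)\tilde a(\omega)\frac{\tilde\phi(\omega-s)}{\hat\phi(\omega-s)}\,d\omega.\tag{9}$$
Here $|\omega-s|\le W\le T_0$ and $|\tilde a|\le1$. By Lemma 4, the integral is within $\varepsilon:=C\delta W^{2\beta+1}/T$ of $\vartheta_I$. Squaring, integrating over $s$ and using (8), we get
$$WT^{-2\beta}\sum_I(|\vartheta_I|-\varepsilon)_+^2\lesssim\|Q\Phi\|^2.$$
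There are $T/W$ intervals, so
$$\sum_I|\vartheta_I|\lesssim\delta W^{2\beta}+T^{\beta+1/2}W^{-1}\|Q\Phi\|.\tag{10}$$

Put $v=W^{2\beta+1}T^{-2}$. For each $s$,
$$\int_{I(s)}|c(\omega)/\hat\phi(\omega-s)|^2d\omega\lesssim v.$$
By (5) with $Y=X_2$, we may take $\tau\lesssim Tv$ in Lemma 1. The inner product $\langle\Phi,h\rangle$ has the form in (6) with $\|b\|_2^2\lesssim v\|h\|^2$. By (7), we may therefore take $\Lambda\lesssim v$. Formula (9) for $P$ gives $\|P\Phi\|\lesssim WT^{-1/2-\beta-\gamma}$. Hence
$$\|Q\Phi\|\lesssim WT^{-1/2-\beta-\gamma}+\delta W^{\beta+1/2}T^{-3/4}.$$
Insert this in (10) and add $\int_T^{2T}|ca|\lesssim T^{-\gamma}$. The result is
$$D(T)\lesssim T^{-\gamma}+\delta W^{2\beta}+\delta T^{\beta-1/4}W^{\beta-1/2}.$$
The first term decreases geometrically along powers of two, and the other two increase geometrically. Summing and using (7) completes the proof. ∎

## Appendix C. Proofs of Theorems 2 and 3

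### C.1. Preliminaries for Theorem 2

**Reduction to testing.** Let $\Pi_0,\Pi_1$ be priors on the class over which the intervals are honest, with $\Pi_0$ supported in $\mathcal O$. Suppose that $F(0)=y_n$ under $\Pi_0$, and $|F(0)-y_n|\ge d_n$ under $\Pi_1$. Suppose also that the two mixture laws of the sample have total variation distance $o(1)$.

Under $\Pi_1$, the event $\{y_n\in[L_n,U_n],\ U_n-L_n<d_n\}$ implies noncoverage. Its probability is thus at most $\alpha+o(1)$ under both mixtures. Coverage under $\Pi_0$ then gives
$$\sup_{\theta\in\mathcal O}P_\theta(U_n-L_n\ge d_n)\ge1-2\alpha-o(1).\tag{11}$$

**Base laws.** Let $f_0$ be the density proportional to
$$x^{-6}\sin^6(x/6)+(x-3\pi)^{-6}\cos^6(x/6).$$
Then $f_0\asymp(1+|x|)^{-6}$. Its characteristic function $a_0$ is supported in $[-1,1]$ and has four bounded derivatives. Let $\varpi(x)=(1+x^2)^{-2}$ and
$$\phi_0(\omega)=\tfrac12(1+\omega^2)^{-\beta/2}+\tfrac12(1+|\omega|)e^{-|\omega|}.$$
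This is the characteristic function of an equal mixture of a symmetrized gamma law and the density $2\varpi/\pi$. Its density satisfies $g_0\ge\varpi/\pi$. We have $\phi_0\asymp(1+|\omega|)^{-\beta}$. The first two derivatives of $\phi_0$ are $O((1+|\omega|)^{-\beta})$, and so are the first four on $|\omega|\ge1$.

**Perturbing the error law.** Let $T\to\infty$. Call a real even function $M$ *admissible* if it equals one outside $T\le|\omega|\le7T$, and it and its first four derivatives are bounded by a fixed constant. The inverse Fourier transform of $(M-1)\phi_0$ is then bounded by
$$\varpi(x)\,\|(1-\partial^2)^2\{(M-1)\phi_0\}\|_1\lesssim T^{1-\beta}\varpi(x).$$
For large $T$, $M\phi_0$ is therefore the characteristic function of a symmetric density between $g_0/2$ and $3g_0/2$.

**Perturbing the latent law.** Fix a smooth even $\chi$ with $\mathbb I_{[-1,1]}\le\chi\le\mathbb I_{(-2,2)}$. For $1\le W\le T/4$, let $J=\lfloor T/(4W)\rfloor$ and $\omega_j=3T+(4j-2)W$ for $1\le j\le J$. For $\mathcal J\subset\{1,\dots,J\}$ and $\gamma'\ge1$, put
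$$b(\omega)=\mathrm i\kappa T^{-\gamma'}\operatorname{sgn}(\omega)\sum_{j\in\mathcal J}\chi\{4(|\omega|-\omega_j)/W\}.\tag{12}$$
This function is supported in $3T\le|\omega|\le4T$. Its inverse transform is $\pi^{-1}\int_0^\infty|b(\omega)|\sin(\omega x)d\omega$, which is odd and is $O(\kappa T^{1-\gamma'}(1+W|x|)^{-6})$.

For a small fixed $\kappa$, $a_0\pm b$ are thus characteristic functions of densities between $f_0/2$ and $3f_0/2$. Adding $b$ lowers the cdf at zero by
$$\frac1\pi\int_0^\infty\frac{|b(\omega)|}\omega\,d\omega\asymp T^{-\gamma'-1}W|\mathcal J|.\tag{13}$$

**Distances.** All these models have uniformly bounded first moments. Integrating over $X^*\in[0,1]$ shows that the density $p$ of a pair satisfies $p(x_1,x_2)\gtrsim\varpi(x_1)\varpi(x_2)$. By Plancherel's theorem, a function $v$ with Fourier transform $v^{\mathrm{ft}}$ satisfies
$$\|v\|_p^2:=\iint v^2/p\lesssim\|(1-\partial_s^2)(1-\partial_u^2)v^{\mathrm{ft}}\|_2^2.\tag{14}$$
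Suppose that $v^{\mathrm{ft}}$ is supported in $S$, and that its derivatives of orders zero to two in each variable are $O(\varepsilon(1+|s|)^{-\beta}(1+|u|)^{-\beta})$. Then the right side of (14) is at most
$$C\varepsilon^2\nu(S),\qquad\nu(S)=\iint_S(1+|s|)^{-2\beta}(1+|u|)^{-2\beta}ds\,du.\tag{15}$$
Below, $\varepsilon=1$ for terms with the factor $a_0(s+u)$, and $\varepsilon=T^{-\gamma'}$ for terms with the factor $b(s+u)$. For the sets $S_y=\{3T\le|s+u|\le4T,\ \min(|s|,|u|)\ge y\}$, we have
$$\nu(S_0)\lesssim T^{1-2\beta},\qquad\nu(S_T)\lesssim T^{2-4\beta}.\tag{16}$$

### C.2. Proof of Theorem 2

We specify a model by its two characteristic functions. Fix $\eta\in(0,1/2)$.

*Step 1: two pairs of hypotheses.* In (12) take $\gamma'=\gamma$, $W=T/4$ and $\mathcal J=\{1\}$. For large $A$, the latent laws $a_0$ and $a_0\pm b$ belong to $\mathcal F_\gamma(A)$. By (13), their cdfs at zero are separated by a multiple of $T^{-\gamma}$.

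First compare the null $(a_0,\phi_0)$ with $(a_0+b,\phi_0)$. By (14)–(16), their chi-square divergence is $O(T^{1-2\beta-2\gamma})$.

Next take an admissible $M$ that equals $-1$ on $T+1\le|\omega|\le6T$ and equals one on $|\omega|\ge6T+1$. Compare the null $(a_0+b,\phi_0)$ with $(a_0-b,M\phi_0)$. The joint characteristic functions differ by
$$\phi_0(s)\phi_0(u)\big[a_0(s+u)\{1-M(s)M(u)\}+b(s+u)\{1+M(s)M(u)\}\big].$$
The first term vanishes unless $|s+u|\le1$ and $|s|$ is within $2$ of $T$ or $6T$. The second is supported in $S_T$. Indeed, if $b(s+u)\ne0$ and one of $|s|,|u|$ is at most $T$, the other lies in $[2T,5T]$. The divergence is therefore $O(T^{-4\beta}+T^{2-2\gamma-4\beta})=O(T^{-4\beta})$.

In each comparison the divergence is $O(T^{-\xi})$, with $\xi=2\beta+2\gamma-1$ or $\xi=4\beta$. Taking $T=n^{1/\xi+\eta}$ makes it $o(1/n)$. Then (11) holds with $d_n\asymp n^{-\gamma/\xi-\gamma\eta}$. As $\eta$ is arbitrary, this proves the claim for $r_1$, and also for $r_0$ when $r_0=\gamma/(4\beta)$.

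It remains to obtain $d_n\asymp n^{-\rho-\eta}$ under honesty over $\mathcal M$. From now on,
$$T=n^{\rho+\eta},\qquad W=T^{1-3/(4\beta)},\qquad\zeta:=nWT^{-4\beta}=nT^{-1/\rho}=n^{-\eta/\rho}.$$

*Step 2: hiding zeros of the error characteristic function.* Consider the wide bumps $\chi\{(|\omega|-\omega_j)/W\}$ for $j\le J$, and the narrow bumps $\chi(|\omega|-T-4l+2)$ for $1\le l\le5T/4$. List them all as $\chi_1,\dots,\chi_R$, where $R\le2T\le2n$. For $z\in[-1,1]^R$, put
$$\phi_z=\phi_0\prod_{i\le R}(1+z_i\chi_i).$$
At most two bumps overlap, so the product is admissible. If $z\in[-1/2,1/2]^R$, it lies between $1/4$ and $9/4$. In that case $(a_0,\phi_z)\in\mathcal O$ for large $A$.

Fix an integer $d>2\rho/\eta$. Let $\pi_0$ be uniform on $2d+1$ distinct points $x_j\in[-1/2,1/2]$. Lagrange interpolation gives numbers $\ell_j$ such that $h(-1)=\sum_j\ell_jh(x_j)$ for every polynomial $h$ of degree at most $2d$. For a small $q>0$, define $\pi_1$ from $\pi_0$ by adding mass $q$ at $-1$ and subtracting $q\ell_j$ at $x_j$. Then $\pi_1$ is a probability measure with the same first $2d$ moments as $\pi_0$.

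We claim that the mixtures of $(a_0,\phi_z)$ under $\pi_0^{\otimes R}$ and $\pi_1^{\otimes R}$ have total variation distance $o(1)$. Change the law of one coordinate at a time. Fix all coordinates except $z_i$. Let $p$ be the density of a pair at $z_i=0$, and write $p(1+r)$ for the density at a general $z_i$.

The function $r$ has mean zero under $p$ and is a quadratic polynomial in $z_i$. The transform of $pr$ vanishes unless $|s+u|\le1$ and $s$ or $u$ lies in the support of $\chi_i$. By (15), $nE_pr^2\lesssim nWT^{-4\beta}=\zeta$.

The likelihood ratio of the sample has the orthogonal expansion
$$\sum_{S\subset\{1,\dots,n\}}\ \prod_{l\in S}r(X_{l1},X_{l2}).$$
Terms with $|S|\le d$ have the same average under $\pi_0$ and $\pi_1$. The sum of the others has second moment $\sum_{j>d}\binom nj(E_pr^2)^j\lesssim\zeta^d$. One change thus costs $O(\zeta^{d/2})$ in total variation. All changes together cost $O(R\zeta^{d/2})=o(1)$, as claimed.

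Let $\mathcal J_z$ index the wide bumps with coefficient $-1$. Let $y_0<\dots<y_{R'}$ be the positive centers of the narrow bumps with coefficient $-1$. Call $z$ *good* if $|\mathcal J_z|\ge qJ/2$ and every subinterval of $[T,6T]$ of length $\log^2n$ contains some $y_j$. Under $\pi_1^{\otimes R}$, $z$ is good with probability $1-o(1)$. This follows from the law of large numbers and the union bound $O(T(1-q)^{(\log^2n)/5})$.

*Step 3: unidentified signs.* Fix a good $z$. For $1\le j\le R'$ let $E_j=\{y_{j-1}\le|\omega|<y_j\}$, and let $E_0$ be the rest of $\mathbb R$. Put $\phi_{(j)}=\phi_z\mathbb I_{E_j}$. For $\sigma\in\{-1,1\}^{R'}$, define
$$\phi_{z,\sigma}=\phi_{(0)}+\sum_{j\ge1}\sigma_j\phi_{(j)}.$$
Since $\phi_z$ vanishes within distance one of each $\pm y_j$, the multiplier $\phi_{z,\sigma}/\phi_0$ is admissible. For the same reason, $|s+u|\le1$ and $\phi_z(s)\phi_z(u)\ne0$ force $s$ and $u$ into the same set $E_j$. Hence $(a_0,\phi_{z,\sigma})$ has the same joint density as $(a_0,\phi_z)$, for every $\sigma$. Call this density $p$.

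*Step 4: hiding a change of the latent law.* Take $b$ from (12) with $\gamma'=1$ and $\mathcal J=\mathcal J_z$. By (13), it moves the cdf at zero by at least a constant times $1/T$. The model $(a_0+b,\phi_{z,\sigma})$ has density $p+v_\sigma$, where
$$v_\sigma^{\mathrm{ft}}=b(s+u)\phi_{z,\sigma}(s)\phi_{z,\sigma}(u).$$
Write $v_\sigma=l_\sigma+r_\sigma$, where for $x\in\mathbb R^{R'}$,
$$l_x^{\mathrm{ft}}=b(s+u)\sum_{j\ge1}x_j\{\phi_{(j)}(s)\phi_{(0)}(u)+\phi_{(0)}(s)\phi_{(j)}(u)\}.$$
The function $\phi_{(0)}$ vanishes on $2T\le|\omega|\le5T$, and the other $\phi_{(j)}$ vanish on $|\omega|\le T$. Thus $r_\sigma^{\mathrm{ft}}$ is supported in $S_T$, and $\|r_\sigma\|_p^2\lesssim T^{-4\beta}$.

If $b(s+u)\neq0$, then $|s+u|$ is within $W/2$ of some $\omega_i$ with $i\in\mathcal J_z$. The function $\phi_z$ vanishes within distance $W$ of $\pm\omega_i$. Therefore $b(s+u)\phi_{(j)}(s)\phi_{(0)}(u)$ is supported in $E_j\times\{|u|\ge W/2\}$. These sets are disjoint for different $j$. With $\mathcal E=T^{-2-2\beta}W^{1-2\beta}$, (14) and (15) give
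$$\|l_x\|_p^2\lesssim\mathcal E\sum_{j\ge1}x_j^2|E_j|.\tag{17}$$

Since $\sum_{j\ge1}|E_j|\lesssim T$ and $T^{-4\beta}\le T\mathcal E$, each of $l_\sigma,r_\sigma,v_\sigma$ has squared norm $O(T\mathcal E)$. Since $|E_j|\lesssim\log^2n$, (17) also shows that the linear form $x\mapsto\langle l_x,h\rangle_p$ has squared Euclidean norm $O(\mathcal E\|h\|_p^2\log^2n)$.

Let $\sigma$ be uniformly distributed. Using $\cosh y\le e^{y^2/2}$, for any fixed $h$ with $\|h\|_p^2\lesssim T\mathcal E$ we obtain
$$E\exp\{2n\langle l_\sigma,h\rangle_p\}\le\exp(Cn^2T\mathcal E^2\log^2n)=\exp(C\zeta^2\log^2n).\tag{18}$$
The last equality holds because $T\mathcal E^2=T^{-3-4\beta}W^{2-4\beta}=T^{-2/\rho}$.

Let $\sigma'$ be an independent copy of $\sigma$. One plus the chi-square divergence of the mixture over $\sigma$ from $p^{\otimes n}$ equals $E(1+\langle v_\sigma,v_{\sigma'}\rangle_p)^n$. This is at most
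$$E\exp\{n\langle l_\sigma,v_{\sigma'}\rangle_p+n\langle r_\sigma,l_{\sigma'}\rangle_p+n\langle r_\sigma,r_{\sigma'}\rangle_p\}.$$
The last term in the exponent is $O(nT^{-4\beta})=O(\zeta)$. Separate the other two by the Cauchy–Schwarz inequality. Then apply (18), conditionally on $\sigma'$ for the first and on $\sigma$ for the second. The bound becomes $\exp(C\zeta+C\zeta^2\log^2n)$, which tends to one uniformly over good $z$.

*Step 5: conclusion.* Let $\Pi_0$ be the law of $(a_0,\phi_z)$ with $z\sim\pi_0^{\otimes R}$. Let $\Pi_1$ be the law of $(a_0+b,\phi_{z,\sigma})$, with $z\sim\pi_1^{\otimes R}$ conditioned to be good and $\sigma$ uniform. By Steps 2 to 4, the two mixtures have total variation distance $o(1)$. Hence (11) holds with $d_n\asymp1/T=n^{-\rho-\eta}$. ∎

### C.3. Proof of Theorem 3

Let $\Omega=\sqrt{2\log n}/\sigma_\epsilon$ and fix $\varepsilon\in(0,1)$. Let $\varphi$ be the square of the characteristic function of a smooth symmetric density supported in $[-1/2,1/2]$. It is a Schwartz function with $0\le\varphi\le\varphi(0)=1$, and its Fourier transform is supported in $[-1,1]$. Put
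$$g(x)=(1-\varepsilon)f(t)\varphi(\varepsilon\Omega(x-t)),\qquad h=\frac{2\pi}{(1+2\varepsilon)\Omega}.$$
For large $n$ we have $g\le f$. Near $t$ this follows from continuity of $f$. Elsewhere it follows from the rapid decay of $\varphi$ and the lower bound on $f$.

For $y\in[0,h)$, form $F^{(y)}$ from $F$ by removing the density $g$ and adding atoms of mass $hg(t+y+jh)$ at the points $t+y+jh$, $j\in\mathbb Z$. By Poisson summation, the Fourier transform of $F^{(y)}-F$ is
$$\sum_{l\ne0}g^{\mathrm{ft}}(\omega+2\pi l/h)\,e^{-2\pi\mathrm il(t+y)/h}.$$
It vanishes for $|\omega|<(1+\varepsilon)\Omega$. In particular, $F^{(y)}$ is a probability law. The derivatives of this transform up to order $d$ are bounded uniformly in $n$ and $y$, because the signed measure $F^{(y)}-F$ has uniformly bounded absolute moments.

The difference $X_1-X_2$ is independent of the average $(X_1+X_2)/2$, and its law does not depend on $F$. Under $F$, the average has a density $p\gtrsim(1+|x|)^{-d}$. Its error has characteristic function $e^{-\sigma_\epsilon^2\omega^2/4}$. Let $p+v$ be its density under $F^{(y)}$. By Plancherel's theorem, uniformly in $y$,
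$$\int\frac{v^2}p\lesssim\int(1+x^{2d})v^2\lesssim\int_{|\omega|\ge(1+\varepsilon)\Omega}\omega^{2d}e^{-\sigma_\epsilon^2\omega^2/2}d\omega=n^{-(1+\varepsilon)^2+o(1)}.$$
The laws of the sample under $F$ and $F^{(y)}$ therefore have total variation distance $o(1)$, uniformly in $y$.

For fixed $n$, as $y\downarrow0$, we have $F^{(0)}(t)-F^{(y)}(t)\to hg(t)$, since only the atom with $j=0$ crosses $t$. Choose $y_n>0$ so that this difference is at least
$$(1-\varepsilon)hg(t)=\frac{(1-\varepsilon)^2}{1+2\varepsilon}\cdot\frac{2\pi f(t)}\Omega.$$
By honesty and the total variation bound, under $F$ the interval contains both $F^{(0)}(t)$ and $F^{(y_n)}(t)$ with probability at least $1-2\alpha-o(1)$. Taking $\varepsilon$ small completes the proof. ∎
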